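# SURROGATE DIMENSION REDUCTION AT THE ERROR-FREE SAMPLE EXPONENT FOR NORMAL PREDICTORS AND FINITE-VARIANCE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the whole central subspace when $p$ standardized normal predictors are observed with independent additive errors. The linear calibration is known. The error distribution is unknown and is only required to have a covariance matrix of bounded operator norm. For every fixed link, with generative leap exponent $k^*$, and every $\gamma>0$, a polynomial-time estimator finds the structural dimension and attains the rate $\sqrt{p/n}$ once $n\ge Cp^{\max(1,k^*/2)+\gamma}$. Up to $\gamma$, this exponent matches the known lower bounds for error-free data, which for $k^*>2$ concern low-degree polynomials. The result extends, under a coverage condition, to non-normal predictors whose relevant part has all moments and is independent of the remaining part. The running time is a polynomial of high degree.

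**Key words and phrases:** Central subspace, cumulative slicing, diverging dimension, generative leap exponent, heavy tails, measurement error.

## 1. Introduction

Measurement error distorts a regression, and undoing the distortion usually requires the error distribution. Surrogate dimension reduction tries to avoid this requirement by asking only for the directions on which the response depends. The model is

$$Y\perp\!\!\!\perp X\mid B^\tau X,\qquad W=\Gamma X+\delta,\qquad \delta\perp\!\!\!\perp (X,Y).\tag{1.1}$$

Here $Y$ is real, $X\in\mathbb R^p$ and $\delta$ have mean zero, $\tau$ denotes transposition, and the data are $n$ independent copies of $(W,Y)$. The $K$ orthonormal columns of $B$ span the central subspace $\mathcal S_{Y|X}$, the smallest subspace for which the conditional independence holds (Cook (1998)).

Carroll and Li (1992) introduced the surrogate predictor $U=LW$, where $L=\mathrm{cov}(X,W)\Sigma_W^{-1}$. They showed that least squares and sliced inverse regression (Li (1991)) can be run on $U$, and Lue (2004) treated principal Hessian directions. Li and Yin (2007) proved the invariance law $\mathcal S_{Y|U}=\mathcal S_{Y|X}$ for normal $X$ and normal $\delta$. Nghiem et al. (2023) developed likelihood-based estimators.

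Zhang, Zhu, and Zhu (2014) allowed non-normal errors and diverging $p$, by adapting the cumulative slicing of Zhu, Zhu, and Feng (2010). Under the linearity condition and fourth moments, their kernel matrix is consistent when $p=o(\sqrt n/\log n)$. They also gave second-order versions, and drew attention to the lack of an invariance law without normality. Their methods use two inverse moments and can miss directions. For standard normal $X$ and $Y=\mathrm{sign}(X_1X_2X_3)$, all their kernel matrices vanish.

The value of an invariance law is the assurance that whatever can be learned from $X$ can be learned from $W$. In high dimensions this assurance should include the sample size, and the error-free benchmark is now known. Extending Damian et al. (2024), Damian, Lee, and Bruna (2025) attached to each link with normal predictors an integer $k^*$, the generative leap exponent. They showed that order $p^{\max(1,k^*/2)}$ observations suffice in polynomial time, and proved a low-degree lower bound with exponent $k^*/2$. Latourelle-Vigeant and Misiakiewicz (2026) extended the theory to spherical predictors. These estimators average Hermite or harmonic tensors of exactly observed predictors. Vempala and Xiao (2011) and Ge and Zou (2016) allow an unknown independent background, but they use its higher moments and do not obtain this exponent.

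We prove that the exponent survives arbitrary measurement errors with bounded covariance. For normal predictors, known calibration, any fixed link and any $\gamma>0$, the entire central subspace is estimable in polynomial time at the rate $\sqrt{p/n}$ when

$$n\ge Cp^{\max(1,k^*/2)+\gamma}.$$

The errors may be skewed, discrete and arbitrarily dependent across coordinates, and need have no moment beyond the second. Thus $p$ may grow almost like $n$ when $k^*\le2$, and almost like $n^{2/3}$ in the example above. We do not assert that $\mathcal S_{Y|U}=\mathcal S_{Y|X}$. What is preserved is exhaustive recovery, its sample exponent and its rate.

The difficulty is that the polynomials used in the error-free theory need not be integrable, while truncation can create a bias larger than the signal. We take finite differences across observations to obtain an integration-by-parts identity that holds for every error law. This permits a bounded oscillating kernel in place of Hermite polynomials. Heavy tails can still spoil that kernel. When they do, however, the sample contains a direction along which the order of the problem can be lowered, and the loss of signal is offset by the lower order.

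Several ingredients are borrowed. Fourier methods in dimension reduction appear in Zhu and Zeng (2006), and derivatives of log characteristic functions away from the origin in Yeredor (2000) and Goyal, Vempala, and Xiao (2014). Sequential recovery through a matrix U-statistic follows Damian, Lee, and Bruna (2025). We also use power iteration with fresh samples (see Hardt and Price (2014)) and the median of means (see Hsu and Sabato (2016)).

Section 2 gives the method and the main theorem. Section 3 allows an estimated calibration, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Methodology and Asymptotic Properties

We write $P_H$ for the orthogonal projection on a subspace $H$, and $Q_H=I-P_H$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. For a symmetric tensor $\Theta$, $\Theta[v^l]$ is obtained by contracting $l$ indices with the vector $v$. Likewise, $\Theta[v^l,Q^j]$ and $\Theta[P^l,Q^j]$ apply the indicated vectors and matrices to the indicated numbers of indices. The pairing $\langle\cdot,\cdot\rangle$ of tensors is bilinear.

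### 2.1. Rationale of the method

We work on the standardized scale $\Sigma_X=I_p$, and take $L$ and $\Sigma_U=\mathrm{cov}(U)$ as known. Since $\Sigma_U=L\Gamma$,

$$Z\overset{\rm def}{=}\Sigma_U^{-1}U=X+\Sigma_U^{-1}L\delta .$$

When $\Gamma=I_p$, $Z$ is simply $W$. Put $\mathcal S=\mathcal S_{Y|X}$ and suppose that

$$P_{\mathcal S}X\perp\!\!\!\perp Q_{\mathcal S}X.\tag{2.1}$$

This condition, used by Sheng and Yin (2016), holds for normal $X$. It is stronger than the linearity and constant variance conditions. With $T=P_{\mathcal S}X$, (1.1) and (2.1) give

$$Z=T+\xi,\qquad T\in\mathcal S,\qquad \xi\perp\!\!\!\perp(T,Y).\tag{2.2}$$

Our analysis uses only (2.2) and three conditions. The first two are as follows.

(A1) $E(a^\tau Z)^2\le\sigma^2$ for every unit vector $a$.

(A2) $1\le K=\dim\mathcal S\le K_0$, and $E|T|^q\le\mu_q<\infty$ for $q=1,2,\ldots$.

Condition (A1) says that $\lambda_{\min}(\Sigma_U)\ge\sigma^{-2}$. For $\Gamma=I_p$ it says that $\|\mathrm{cov}(\delta)\|_{\rm op}\le\sigma^2-1$. It is the only restriction on the error law.

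Let $\phi(\omega)=Ee^{i\omega^\tau Z}$. By (A1), $|\phi(\omega)|\ge1/2$ for $|\omega|\le r_0\overset{\rm def}{=}1/(2\sigma)$. With independent copies $(Z_1,Y_1)$ and $(Z_2,Y_2)$, define

$$h_y(\omega)=\frac{E[\mathbf 1\{Y\le y\}e^{i\omega^\tau Z}]}{\phi(\omega)},\qquad g(y,\omega)=E\big[\mathbf 1\{Y_1\le y\}(Z_1-Z_2)e^{i\omega^\tau(Z_1+Z_2)}\big].\tag{2.3}$$

**Proposition 1.** *Assume (2.2) and (A1). For $|\omega|\le r_0$, $h_y(\omega)$ is unchanged when $Z$ is replaced by $T$, and*

$$g(y,\omega)=-i\phi(\omega)^2\nabla h_y(\omega)\in\mathcal S+i\mathcal S.$$

At $\omega=0$, $g$ is the cumulative slicing vector $\mathrm{cov}(\mathbf 1\{Y\le y\},Z)$. Other frequencies reveal further directions. The task is to find useful frequencies, since a random one is almost orthogonal to $\mathcal S$.

By Proposition 1 and (A2), $h_y$ is infinitely differentiable, however heavy the tails of $\xi$ are. Let $\Lambda_m(y)=(-i)^m\nabla^mh_y(0)$, a real tensor in $\mathcal S^{\otimes m}$. For integers $2\le k\le m_0$, a subspace $H$ of $\mathbb R^p$ and a copy $\widetilde Y$ of $Y$, put

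$$\Delta(H)=\sum_{m=1}^{m_0}\sum_{j=1}^{\min(k,m)}E\big\|\Lambda_m(\widetilde Y)[P_H^{m-j},Q_H^j]\big\|^2 .$$

The third condition is one of coverage.

(A3) $\Delta(S)\ge\lambda_0>0$ for every proper subspace $S$ of $\mathcal S$, including $\{0\}$.

In words, whatever part of $\mathcal S$ is already known, some nonzero coefficient has between one and $k$ indices in the unknown part. The total order $m_0$ does not enter the sample exponent.

For normal $X$, let $\mathrm{He}_j$ denote the Hermite tensor of order $j$, and write $T_S=P_ST$. Let $k(S)$ be the least $j\ge1$ with $E[\mathrm{He}_j(T_{\mathcal S\ominus S})\mid Y,T_S]\ne0$, and let $k^*=\max_{S\subsetneq\mathcal S}k(S)$.

**Proposition 2.** *Let $X\sim N(0,I_p)$ and $K\ge1$. Then $k^*$ is finite and equals the generative leap exponent of Damian, Lee, and Bruna (2025). Conditions (A2) and (A3) hold with $k=\max(k^*,2)$ and with constants depending only on the law of $(B^\tau X,Y)$.*

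### 2.2. Estimation procedure

Fix $\gamma\in(0,1)$. If $p$ is below a large constant $p_0$, append zero coordinates to $Z$, so that we may assume $p\ge p_0$. Set

$$\rho=p^{-1/4},\qquad s=p^{-\gamma/(4m_0)},\qquad N=\lceil p^{k/2+\gamma}\rceil,$$

$$M=\lceil4m_0(k+2)/\gamma\rceil,\qquad J=\lceil2/\gamma\rceil+1,\qquad D=\lfloor8(k+1)K_0/\gamma\rfloor+1 .$$

The integers $M,J,D$ do not depend on $p$. Define finite-difference weights $w_{jl}$ by the Vandermonde system

$$\sum_{l=0}^{M-1}w_{jl}\,l^q=j!\,\mathbf 1\{q=j\},\qquad 0\le j,q<M.\tag{2.4}$$

The sample is divided into three equal parts.

#### 2.2.1. A list of candidate subspaces

A *block* consists of $M$ observations $(Z_l,Y_l)$, $0\le l<M$, and a *batch* consists of $N$ blocks. Given a subspace $H$, a threshold $y$, a frequency $u$ and an order $j$, each block yields

$$V=sQ_H\sum_l lZ_l,\quad x=\rho^2V,\quad \zeta_0=\exp\Big(iu^\tau\sum_lZ_l\Big),\quad \zeta=\zeta_0\sum_lw_{jl}\mathbf 1\{Y_l\le y\}.$$

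Let $\chi(x)\in[0,1]$ be a fixed smooth function of $|x|^2$ that equals one for $|x|\le1$ and zero for $|x|\ge2$. From two batches, the second marked by tildes, form

$$\widehat G=N^{-2}\sum \zeta\,\overline{\tilde\zeta}\,\chi(x)\chi(\tilde x)\exp(i\rho^2V^\tau\widetilde V)\,V\widetilde V^\tau,\tag{2.5}$$

where the sum is over all pairs with one block from each batch.

Start with the list $\mathcal H=\{\{0\}\}$ and perform $D$ rounds. Each round takes unused data from the first part of the sample: $N$ responses to serve as thresholds, $k$ pilot batches, and $2J$ main batches. For every $H$ in the list at the start of the round, proceed as follows.

1. Take an orthonormal basis of $H$. Let $\mathcal V(H)$ consist of its integer combinations whose coefficients have absolute sum at most $m_0$.
2. Form all frequencies $u=s(t_0v+t_1x_1+\cdots+t_kx_k)$ with $v\in\mathcal V(H)$ and $t_0,\ldots,t_k\in\{0,\ldots,M-1\}$. Here $x_q$ is either zero or the vector $x$ of a block in the $q$th pilot batch with $|x|\le2$.
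3. For each threshold $y$, each such $u$ and each $1\le j\le k$, multiply the $J$ copies of $\widehat G$ given by the main batches. Let $\beta$ be a leading left singular vector of the product, and add $H+\mathrm{span}(\mathrm{Re}\,\beta,\mathrm{Im}\,\beta)$ to the list.

#### 2.2.2. Dimension determination and the final estimator

Take $N$ further thresholds from the first part. Pair each with every point of a $(1/p)$-net of $\{\omega\in H:|\omega|\le r_0\}$, for every $H\in\mathcal H$. The real and imaginary parts of the resulting $g(y,\omega)$ are the *candidate vectors*.

Estimate each candidate from the second part by a median of means. That is, divide disjoint pairs of observations into $\lceil\log^2p\rceil$ equal groups and average the integrand of $g$ within each group. Then select the group mean at the center of the smallest ball that contains more than half of the group means.

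Let $\widehat K$ be the largest $q\le K_0$ for which some $p\times q$ matrix of estimated candidates has least singular value at least $(p/n)^{1/4}$, and zero if there is none. Select the $\widehat K$ candidates that maximize this singular value. Estimate them again by ordinary averages over disjoint pairs from the third part, and let $\widehat{\mathcal S}$ be the span of these averages.

### 2.3. Asymptotic results

**Theorem 1.** *Fix $\gamma,\alpha\in(0,1)$ and the constants in (A1)–(A3). There are $p_0$ and $C$, depending only on these, with the following property. For every $p$, every law of the form (2.2) satisfying (A1)–(A3), and every $n\ge Cp^{k/2+\gamma}$,*

$$P\Big(\widehat K=K\ \text{ and }\ \|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|\le C\sqrt{p/n}\Big)\ge1-\alpha .$$

*The estimator uses at most $Cnp^C$ arithmetic operations, function evaluations and singular value decompositions.*

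Together with Proposition 2, this gives the result announced in the Introduction.

**Corollary 1.** *In (1.1), let $X\sim N(0,I_p)$, let $L$ and $\Sigma_U$ be known, and fix the law of $(B^\tau X,Y)$, with $K\ge1$. The conclusion of Theorem 1 holds for $\mathcal S_{Y|X}$ when $n\ge Cp^{\max(1,k^*/2)+\gamma}$. It holds uniformly over $p$, $B$, $\Gamma$ and all error laws with $\lambda_{\min}(\Sigma_U)\ge\sigma^{-2}$.*

Given $Z$, the procedure uses the link and the error law only through the constants in (A1)–(A3).

### 2.4. Optimality

The rate $\sqrt{p/n}$ cannot be improved in general, even without measurement error. In the linear model with unit coefficient vector $b$ and standard normal noise, the Kullback–Leibler divergence between two sample laws is $n|b-b'|^2/2$. The usual Fano argument then gives this rate as a lower bound.

For the exponent, Theorem 1 of Damian, Lee, and Bruna (2025) considers error-free normal predictors and a known subspace $S$ with $k(S)=k^*$. Under the null hypothesis, $(Y,T_S)$ is independent of the other coordinates. Under the alternative, the remaining directions of $\mathcal S$ are uniformly random. If $n=O(p^{k^*/2-\gamma})$, the projection of the likelihood ratio on polynomials of degree $O(\log^2p)$ has null $L^2$ norm $1+o(1)$. This is the customary evidence of computational hardness, though not an unconditional bound for all algorithms.

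Corollary 1 includes $\delta=0$, so its exponent is optimal in the same sense, up to $\gamma$. No error law that can be simulated efficiently makes the problem easier, because such errors can be added to error-free data.

## 3. An Extension to Estimated Calibration

The calibration may have to be estimated from validation or replication data. The structure (2.2) is preserved by linear maps, so an inexact calibration does not invalidate the procedure.

**Corollary 2.** *Assume (1.1), (2.1), (A2) and (A3). Let $A$ be a matrix, independent of the primary sample, with $\|A\Sigma_WA^\tau\|_{\rm op}\le\sigma^2$ and $\|A\Gamma-I_p\|_{\rm op}\le\eta$, where $\eta$ is below a sufficiently small constant. Apply the procedure to $Z=AW$. If $n\ge Cp^{k/2+\gamma}$, then with probability at least $1-\alpha$,*

$$\widehat K=K\quad\text{and}\quad\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|\le C\big(\sqrt{p/n}+\eta\big).$$

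An estimated standardization of the predictors can be absorbed in $A$. Determining $K$ requires only that $\eta$ be small, and not that it tend to zero.

## 4. Concluding Remarks

For normal predictors with known calibration, measurement errors with bounded covariance can affect the constants in estimating the central subspace. They do not raise the sample exponent $\max(1,k^*/2)$ or prevent the rate $\sqrt{p/n}$.

The result has three limitations. The search over frequencies has a high polynomial degree, so the estimator shows what is attainable and is not meant for routine use. We have not removed the factor $p^\gamma$. Finally, the proof needs (2.1), and does not cover predictors that satisfy only the linearity condition.

## Appendix

**Proof of Proposition 1.** By independence, the numerator and denominator of $h_y$ share the factor $Ee^{i\omega^\tau\xi}$, which is nonzero because $\phi(\omega)$ is. After cancellation, $h_y$ depends only on $P_{\mathcal S}\omega$, so its gradient lies in $\mathcal S+i\mathcal S$. If $\psi$ is the numerator in (2.3), then $\phi^2\nabla h_y=\phi\nabla\psi-\psi\nabla\phi=ig$. ∎

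**Proof of Proposition 2.** Condition (A2) is clear. If $k(S)=\infty$, then $T_{\mathcal S\ominus S}$ has standard normal moments given $(Y,T_S)$, and so is independent of $(Y,T_S)$. This gives $Y\perp\!\!\!\perp X\mid T_S$, contrary to the minimality of $\mathcal S$.

Damian, Lee, and Bruna (2025) define their exponent as $\max_qk(S_q)$ along a chain from $S_0=\{0\}$ to $\mathcal S$. The space $S_{q+1}$ adds to $S_q$ the directions spanned by the tensor $E[\mathrm{He}_{k(S_q)}(T_{\mathcal S\ominus S_q})\mid Y,T_{S_q}]$. Given $S\subsetneq\mathcal S$, take the last $q$ with $S_q\subseteq S$. That tensor has a nonzero component with $j\ge1$ indices in $\mathcal S\ominus S$ and the rest in $S\ominus S_q$. Hermite tensors factor over orthogonal subspaces, so this component would vanish if $E[\mathrm{He}_j(T_{\mathcal S\ominus S})\mid Y,T_S]=0$. Hence $k(S)\le j\le k(S_q)$, and the two definitions agree.

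The Hermite generating function gives $\Lambda_m(y)=E[\mathbf 1\{Y\le y\}\mathrm{He}_m(T)]$. Therefore

$$\Lambda_m(y)[P_S^{m-j},Q_S^j]=E\big[\mathbf 1\{Y\le y\}\,\mathrm{He}_{m-j}(T_S)\otimes\mathrm{He}_j(T_{\mathcal S\ominus S})\big].$$

Take $j=k(S)$, and suppose that for all $m\ge j$ this vanishes almost everywhere under the law of $Y$. It then vanishes for all $y$. Indeed, it is a uniformly continuous function of $F_Y(y)=P(Y\le y)$, and every positive value of $F_Y$ is in the support of $F_Y(Y)$. Completeness of the Hermite polynomials now gives $E[\mathrm{He}_j(T_{\mathcal S\ominus S})\mid Y,T_S]=0$, a contradiction.

Thus $\Delta(S)>0$ for all large $m_0$. The proper subspaces of $\mathcal S$ form a compact set, and $\Delta$ is continuous in $S$ and nondecreasing in $m_0$. One $m_0$ and one $\lambda_0$ therefore serve for all $S$. ∎

**Proof of Theorem 1.** Below, $c$ and $C$ are positive constants depending only on $\gamma$ and the constants in (A1)–(A3), and $p_0$ is taken large relative to them. Put $\varepsilon=s^{m_0}=p^{-\gamma/4}$. Then

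$$\rho\le\varepsilon,\qquad s^M\le p^{-k-2},\qquad E(a^\tau V)^2\le Cs^2\quad(|a|=1).\tag{A.1}$$

All frequencies in Section 2.2.1 satisfy $|u|\le Cs\le r_0$. On the ball of radius $r_0$ we have $|Ee^{i\omega^\tau T}|\ge|\phi(\omega)|\ge1/2$. Hence the derivatives of $h_y$ of any fixed order are bounded there, uniformly in $y$, and they are tensors over a space of dimension at most $K_0$.

For given $H$ and $y$, write $Q=Q_H$ and

$$\Theta=\Theta(u,j)=(-is)^j\nabla^jh_y(u)[Q^j],\qquad\lambda=\lambda(u,j)=\|\Theta\|,\qquad \bar\jmath=\max(j,2).$$

The proof has five steps.

**Step 1. An integration-by-parts identity.** Let $F$ be a smooth, compactly supported function whose derivatives of order $M$ along unit vectors are bounded by $|F|_M$. We show that

$$\big|E\,\zeta F(V)-E\,\zeta_0\langle\Theta,\nabla^jF(V)\rangle\big|\le Cs^M|F|_M.\tag{A.2}$$

Let $T^\circ=\sum_llT_l$, and define $\zeta',\zeta_0'$ like $\zeta,\zeta_0$ with $T_l$ in place of $Z_l$. By independence within a block and (2.4), as $z\to0$,

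$$E\,\zeta'e^{iz^\tau T^\circ}=\Big\{\sum_lw_{jl}h_y(u+lz)\Big\}E\,\zeta_0'e^{iz^\tau T^\circ}=\nabla^jh_y(u)[z^j]\;E\,\zeta_0'e^{iz^\tau T^\circ}+O(|z|^M).$$

Comparing derivatives at $z=0$ gives, for every polynomial $f$ of degree less than $M$,

$$E\,\zeta'f(T^\circ)=(-i)^jE\,\zeta_0'\langle\nabla^jh_y(u),\nabla^jf(T^\circ)\rangle .$$

Condition on the $\xi_l$, and apply this identity to the Taylor polynomial of degree $M-1$ of $t\mapsto F(sQt+sQ\sum_ll\xi_l)$ at zero. The remainder is at most $s^M|F|_M|t|^M$, and its directional derivatives of order $j$ are at most $s^M|F|_M|t|^{M-j}$. By (A2), their total contribution is at most $Cs^M|F|_M$. Multiplying by $\exp(iu^\tau\sum_l\xi_l)$ and averaging over the $\xi_l$ proves (A.2).

**Step 2. The search contains a good frequency.** Fix $H$ with $\dim H\le2D$ and $\|Q_HB\|_{\rm op}\ge1/2$, and consider one round.

**Step 2.1.** We show that $\Delta(H)\ge c$. Identify $\mathcal S$ with $\mathbb R^K$, and let $A=B^\tau P_HB$. Then

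$$\|\Lambda_m[P_H^{m-j},Q_H^j]\|^2=\big\langle\Lambda_m,\{A^{\otimes(m-j)}\otimes(I-A)^{\otimes j}\}\Lambda_m\big\rangle .$$

Thus $\Delta(H)$ is a continuous function of $A$ and of the second-moment matrices of the $\Lambda_m(\widetilde Y)$. These arguments lie in a compact set: $0\le A\le I$, $\|I-A\|_{\rm op}\ge1/4$, and the second-moment matrices are bounded, positive semidefinite and satisfy (A3).

At any point of this set, $S=\ker(I-A)$ is proper, $A\ge P_S$, and $I-A\ge aQ_S$ for some $a\in(0,1]$. The function is therefore at least $a^k\Delta(S)>0$ there. Compactness proves the claim.

**Step 2.2.** Apply (2.4) and Taylor's formula to $t\mapsto\nabla^jh_y(u+tsv)[Q^j]$. For bounded $v$, $l\ge0$ and $j+l\le m_0$, this gives

$$\max_{t\in\{0,\ldots,M-1\}}\lambda(u+tsv,j)\ge cs^{j+l}\big\|\nabla^{j+l}h_y(u)[v^l,Q^j]\big\|-Cs^M.\tag{A.3}$$

The $\Lambda_m$ are bounded. Hence, by Step 2.1, with probability at least $1-(1-c)^N$ some threshold $y$ has $\|\Lambda_m(y)[P_H^{m-j},Q^j]\|\ge c$ for some $m\le m_0$ and $j\le k$. Fix this $y$. Expansion in the basis of $H$ and polarization give $v\in\mathcal V(H)$ with $\|\Lambda_m(y)[v^{m-j},Q^j]\|\ge c$. By (A.3) at the origin, some $u=t_0sv$ has $\lambda(u,j)\ge c\varepsilon$. In particular,

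$$\lambda(u,j)\ge c\varepsilon\rho^{k-\bar\jmath}.\tag{A.4}$$

**Step 2.3.** Define

$$R_l(x)=\mathbf 1\{|x|\le2\}\,\frac{\|\Theta[x^l]\|}{\rho^l\lambda},\qquad0\le l\le j .$$

Call $(u,j)$ *regular* if, for the vector $x$ of a fresh block,

$$P\{R_l(x)>1\text{ for some }1\le l\le j-2\}\le\rho^{2k}.\tag{A.5}$$

Every pair with $j\le2$ is regular.

Suppose that $(u,j)$ satisfies (A.4) but is not regular. Since $N\rho^{2k}\ge p^\gamma$, with probability at least $1-\exp(-p^\gamma)$ the next pilot batch contains an $x$ with $R_l(x)>1$ for some $1\le l\le j-2$. As $Qx=x$, (A.3) supplies $t$ such that

$$\lambda(u+tsx,j-l)\ge c\|\Theta[x^l]\|-Cs^M\ge c\rho^l\lambda-Cs^M\ge c'\varepsilon\rho^{k-(j-l)} .$$

The new pair has smaller order and again satisfies (A.4), with a smaller constant. There can be at most $k$ such reductions.

Consequently, with probability at least $1-C\varepsilon$, the round examines a threshold and a regular pair satisfying (A.4). They are determined without using the main batches.

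**Step 3. The matrix at a regular pair.** Fix such a threshold and pair. Let $\Theta_{(1)}$ be the $p\times p^{j-1}$ unfolding of $\Theta$, and let $G=\Theta_{(1)}\Theta_{(1)}^*/\lambda^2$. The matrix $G$ is positive semidefinite, with trace one and rank at most $K$. We show that there is a nonrandom $\kappa\ne0$ such that

$$\widehat G=\kappa(G+\mathcal E),\qquad E|\mathcal Ea|^2+E|\mathcal E^*a|^2\le C\varepsilon^2|a|^2\quad\text{for each fixed }a\in\mathbb C^p.\tag{A.6}$$

**Step 3.1.** We first prove that

$$ER_l^2\le C\quad(0\le l\le j),\qquad ER_l^2\le C\rho^2\quad(1\le l\le j-1).\tag{A.7}$$

Let $\pi=|P_{Q\mathcal S}\,x|$. By (A.1), $E\pi^2\le C\rho^4$. Since $\Theta$ is a tensor over $Q\mathcal S$, we have $R_0\le1$, $R_{l+1}\le R_l\pi/\rho$ and $R_l\le(2/\rho)^l$.

Outside the event in (A.5), it follows that $R_l\le\pi/\rho$ for $1\le l\le j-1$, and that $R_j\le2\pi/\rho^2$. The event itself contributes at most $C\rho^{2k-2l}$ to $ER_l^2$. Since $j\le k$, (A.7) follows.

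**Step 3.2.** We compute the mean. For real unit vectors $a,b$, let

$$F(V,\widetilde V)=\chi(x)\chi(\tilde x)e^{i\rho^2V^\tau\widetilde V}(a^\tau V)(b^\tau\widetilde V).$$

On its support $|V|,|\widetilde V|\le2\sqrt p$, so its directional derivatives of any fixed order are $O(p)$. Apply (A.2) in $V$, and then its complex conjugate in $\widetilde V$, to obtain

$$a^\tau(E\widehat G)b=E\,\zeta_0\overline{\tilde\zeta_0}\big\langle\Theta\otimes\overline\Theta,\nabla_V^j\nabla_{\widetilde V}^jF\big\rangle+O(ps^M).\tag{A.8}$$

To differentiate $F$, write

$$F(V+z,\widetilde V+\tilde z)=e^{i\rho^2V^\tau\widetilde V}\,e^{iz^\tau\tilde x}e^{i\tilde z^\tau x}\,(a^\tau V+a^\tau z)(b^\tau\widetilde V+b^\tau\tilde z)\,\Psi(z,\tilde z),$$

$$\Psi(z,\tilde z)=e^{i\rho^2z^\tau\tilde z}\chi(x+\rho^2z)\chi(\tilde x+\rho^2\tilde z).$$

Consider a derivative of $\Psi$ of orders $(q,\tilde q)$ at the origin. In each nonzero term, the same number $d\le\min(q,\tilde q)$ of derivatives in $z$ and in $\tilde z$ fall on the exponential. That term is $O(\rho^{2(q+\tilde q-d)})$, hence $O(\rho^{q+\tilde q})$, and it vanishes unless $|x|,|\tilde x|\le2$.

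Now expand (A.8) by Leibniz's rule. Of the $j$ derivatives in $z$, let $l$ fall on $e^{iz^\tau\tilde x}$, let $\nu\in\{0,1\}$ fall on the linear factor, and let $q=j-l-\nu$ fall on $\Psi$. Define $\tilde l,\tilde\nu,\tilde q$ likewise. Only directions in $Q\mathcal S$ occur, so no factor depending on $p$ arises from the contractions. By independence of the two blocks, the term is bounded by

$$C\lambda^2\rho^{2j-\nu-\tilde\nu}\;E\{R_{\tilde l}(x)|a^\tau V|^{1-\nu}\}\;E\{R_l(\tilde x)|b^\tau\widetilde V|^{1-\tilde\nu}\}.$$

Both expectations are bounded, by (A.1), (A.7) and the Cauchy–Schwarz inequality. There are three cases.

- If $\nu+\tilde\nu\le1$, the term is $O(\lambda^2\rho^{2j-1})$.
- If $\nu=\tilde\nu=1$ and $l+\tilde l\ge1$, then $l,\tilde l\le j-1$. One expectation is $O(\rho)$ by (A.7), and the same bound holds.
- If $\nu=\tilde\nu=1$ and $l=\tilde l=0$, then $q=\tilde q=j-1$. The parts with $d\le j-2$ are $O(\lambda^2\rho^{2j})$. The part with $d=j-1$ equals $\kappa\,a^\tau Gb$, where

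$$\kappa=j\,j!\,i^{j-1}\lambda^2\rho^{2j-2}\,E\big\{\zeta_0\overline{\tilde\zeta_0}\chi(x)\chi(\tilde x)e^{i\rho^2V^\tau\widetilde V}\big\}.$$

The last expectation is $1+O(s)$, because $E|\zeta_0-1|\le Cs$, $P(|x|>1)\le Cs^2$ and $E(\rho^2V^\tau\widetilde V)^2\le Cs^4$. With (A.1) and (A.4), we obtain

$$|\kappa|\ge c\lambda^2\rho^{2j-2}\ge c\varepsilon^2\rho^{2k-2},\qquad\|E\widehat G/\kappa-G\|_{\rm op}\le C\rho+Cps^M/|\kappa|\le C\varepsilon.\tag{A.9}$$

**Step 3.3.** We bound the fluctuation through the Hoeffding decomposition of the two-sample U-statistic (2.5). The conditional mean of a summand given its first block is $\zeta\chi(x)Vf(x)^\tau$, where, for a fixed argument $x$,

$$f(x)=E\big\{\overline{\tilde\zeta}\chi(\tilde x)e^{ix^\tau\widetilde V}\widetilde V\big\}.$$

For $|x|\le2$, apply (A.2) and Leibniz's rule to $b^\tau f(x)$, and take the supremum over unit $b$. This gives

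$$|f(x)|\le C\lambda\sum_{l+\nu+q=j,\ \nu\le1}R_l(x)\rho^{l+2q}+C\sqrt p\,s^M .$$

The exponent $l+2q$ is at least $j$, except when $(l,\nu,q)=(j-1,1,0)$. For $j\ge2$, (A.7) supplies the missing factor $\rho$ in mean square. Hence the $L^2$ norm of $\chi(x)|f(x)|$ is at most $C\lambda\rho^j$ for $j\ge2$, and at most $C\lambda$ for $j=1$. In both cases it is at most $C\lambda\rho^{2j-\bar\jmath}$. The conditional mean given the second block is handled in the same way.

Since $|V|\le2\sqrt p$ on the support of $\chi$, each linear term of the decomposition, divided by $\kappa$, has root mean square Frobenius norm at most

$$\frac{C\sqrt{p/N}\,\lambda\rho^{2j-\bar\jmath}}{\lambda^2\rho^{2j-2}}=\frac{C}{\sqrt N\lambda\rho^{\bar\jmath}}\le\frac{C}{\sqrt N\varepsilon\rho^k}\le C\varepsilon .$$

A single summand of (2.5), or its adjoint, applied to a fixed unit vector has second moment at most $Cp$, by (A.1). The degenerate term, applied to that vector and divided by $\kappa$, therefore has root mean square at most

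$$\frac{C\sqrt p}{N|\kappa|}\le\frac{C}{N\varepsilon^2\rho^{2k}}\le C\varepsilon^2 .$$

Together with (A.9), these bounds prove (A.6).

**Step 4. The list contains a subspace close to $\mathcal S$.**

**Step 4.1.** Let $\Pi=\prod_{t=1}^J(G+\mathcal E_t)$, with independent $\mathcal E_t$ as in (A.6). It is a nonzero multiple of the product used by the algorithm. Expand $\Pi-G^J$ into its $2^J-1$ terms.

By successive conditioning, the term with no factor $G$ has mean square Frobenius norm at most $p(C\varepsilon^2)^J\le C\varepsilon^2$. Any other term has the form $A_1GA_2$, where $A_1$ and $A_2$ are independent and together contain at least one $\mathcal E_t$. If $G=\sum_qg_qe_qe_q^*$ is the spectral decomposition, then

$$\|A_1GA_2\|\le\sum_qg_q|A_1e_q|\,|A_2^*e_q|,\qquad\sum_qg_q=1 .$$

The mean square of this bound is at most $C\varepsilon^2$, again by (A.6) and conditioning. Thus $\|\Pi-G^J\|\le\varepsilon^{1/2}$ with probability at least $1-C\varepsilon$.

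On this event $\|\Pi\|_{\rm op}\ge K^{-J}/2$. Since $\beta=\Pi\beta'/\|\Pi\|_{\rm op}$ for a unit vector $\beta'$, the vector $\beta$ is within $C\varepsilon^{1/2}$ of $G^J\beta'/\|\Pi\|_{\rm op}$. The latter has the form $\Theta_{(1)}v$ with $|v|\le C/\lambda$. Moreover $\Theta_{(1)}=Q\Xi$, where $\|\Xi\|\le C$ and the columns of $\Xi$ lie in $\mathcal S+i\mathcal S$. Hence there is $z\in\mathbb C^K$ with

$$|\beta-QBz|\le C\varepsilon^{1/2},\qquad|z|\le C/\lambda\le Cp^{(k-1)/4}.\tag{A.10}$$

**Step 4.2.** Let $H'=H+\mathrm{span}(\mathrm{Re}\,\beta,\mathrm{Im}\,\beta)$, and put $\Omega(H)=B^\tau Q_HB+p^{-k}I_K$. Since $Q_{H'}Bz=Q_{H'}(QBz-\beta)$, (A.10) gives

$$z^*\Omega(H')z\le C\varepsilon,\qquad z^*\Omega(H)z\ge1/4 .$$

Also $0<\Omega(H')\le\Omega(H)$. The eigenvalues of $\Omega(H)^{-1}\Omega(H')$ thus lie in $(0,1]$, and the least is at most $C\varepsilon$. It follows that

$$\det\Omega(H')\le C\varepsilon\det\Omega(H)\le p^{-\gamma/8}\det\Omega(H).$$

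Start from $H=\{0\}$ and follow this successor in each round, for as long as $\|Q_HB\|_{\rm op}\ge1/2$. Each round uses fresh data, so Steps 2 and 3 apply conditionally on the past. Only this one path needs to succeed.

The determinant always lies in $[p^{-kK},2^K]$, and $\gamma D/8>(k+1)K$, so it cannot be reduced $D$ times. Therefore, with probability at least $1-C\varepsilon$,

$$\|Q_HB\|_{\rm op}<1/2\quad\text{for some }H\in\mathcal H.\tag{A.11}$$

**Step 5. Selection and refinement.** Assume (A.11).

**Step 5.1.** We show that some $K$ candidates are well conditioned. For a unit $a\in\mathcal S$, (A3) with $S=\mathcal S\ominus\mathrm{span}(a)$ gives $\sum_{m\le m_0}E\|\Lambda_m(\widetilde Y)[a]\|^2\ge\lambda_0/k$. The left side is a quadratic form on $\mathcal S$ whose coefficients are means of bounded variables. With probability at least $1-C/N$, its average over the $N$ new thresholds is at least $\lambda_0/(2k)$ for all such $a$.

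For each $a$, there are then a threshold $y$, an $m\le m_0$ and a unit $v\in\mathcal S$ with $|\Lambda_m(y)[a,v^{m-1}]|\ge c$. By (A.11), $B^\tau P_HB\ge3I/4$, so $v=P_{\mathcal S}v'$ for some $v'\in H$ with $|v'|\le2$. Finite differences with a sufficiently small constant step $s_0$ give

$$\max_{t\in\{0,\ldots,M-1\}}|a^\tau\nabla h_y(ts_0v')|\ge cs_0^{m-1}-Cs_0^M\ge c' .$$

Moving to the net changes this by $O(1/p)$. By Proposition 1, some candidate has inner product with $a$ of modulus at least $c$.

Choose $K$ candidates successively, each time taking $a$ orthogonal to those already chosen. They lie in $\mathcal S$ and have norms at most $2\sigma$. The matrix they form thus has least singular value at least a constant $c_1>0$.

**Step 5.2.** The integrand of $g$ has second moment at most $4\sigma^2p$. By Chebyshev's inequality, each group mean is within $R=C\sqrt{p/n}\log p$ of its target with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\exp\{-(\log^2p)/8\}$. The selected mean is then within $3R$.

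There are at most $Cp^C$ candidates, so this holds for all of them with probability tending to one as $p_0\to\infty$. Since $n\ge p^{1+\gamma}$, for large $p_0$ we have

$$3\sqrt{K_0}\,R<(p/n)^{1/4}<c_1/4 .$$

Any set of more than $K$ candidates is linearly dependent, so its estimate fails the singular value test. The set in Step 5.1 passes it. Hence $\widehat K=K$, and the matrix $A_0$ of the selected true candidates has column space $\mathcal S$ and least singular value at least $c_1/2$.

**Step 5.3.** The third part of the sample is independent of this selection, so its estimate $\widehat A$ satisfies $E\|\widehat A-A_0\|^2\le Cp/n$. When $\|\widehat A-A_0\|\le c_1/4$, the matrix $\widehat A$ has rank $K$ and

$$\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|=\sqrt2\,\|Q_{\mathcal S}P_{\widehat{\mathcal S}}\|\le(4\sqrt2/c_1)\|\widehat A-A_0\| .$$

Choose $p_0$ so that the earlier failure probabilities total at most $\alpha/2$. Markov's inequality now gives the asserted bound, with $C$ allowed to depend on $\alpha$. Appending zero coordinates changes only $C$.

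Finally, the search uses $O(N)$ observations. Each round multiplies the length of the list by at most $CN^{k+1}$, and every listed subspace has dimension at most $2D$. The list, the nets and the sets of at most $K_0$ candidates thus have size at most $Cp^C$. This proves the bound on the number of operations. ∎

**Proof of Corollary 2.** Condition on $A$. Then $AW=A\Gamma T+\xi'$ with $\xi'\perp\!\!\!\perp(T,Y)$, which is (2.2) for the subspace $\mathcal S'=A\Gamma\mathcal S$. This subspace has dimension $K$, and $\|P_{\mathcal S'}-P_{\mathcal S}\|\le C\eta$. Condition (A1) is assumed, and (A2) holds with $2^q\mu_q$ in place of $\mu_q$.

In the polar decomposition $A\Gamma B=B'R$, we have $\|R-I_K\|_{\rm op}\le\eta$. The new tensors $\Lambda_m$, in the basis $B'$, are obtained by applying $R^{\otimes m}$ to the old ones in the basis $B$. They differ from the old ones by $O(\eta)$, so (A3) holds with $\lambda_0/2$ for small $\eta$. Theorem 1 and the triangle inequality complete the proof. ∎

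## References

Carroll, R. J. and Li, K. C. (1992). Measurement error regression with unknown link: Dimension reduction and data visualization. *J. Amer. Statist. Assoc.* **87**, 1040-1050.

Cook, R. D. (1998). *Regression Graphics.* Wiley, New York.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory.*

Ge, R. and Zou, J. (2016). Rich component analysis. *International Conference on Machine Learning.* arXiv:1507.03867.

Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *ACM Symposium on Theory of Computing.*

Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. *Advances in Neural Information Processing Systems* **27**.

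Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* **17**(18), 1-40.

Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: An invariance law. *Ann. Statist.* **35**, 2143-2172.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86**, 316-342.

Lue, H. H. (2004). Principal Hessian directions for regression with measurement error. *Biometrika* **91**, 409-423.

Nghiem, L. H., Hui, F. K. C., Müller, S. and Welsh, A. H. (2023). Likelihood-based surrogate dimension reduction. arXiv:2310.13858.

Sheng, W. and Yin, X. (2016). Sufficient dimension reduction via distance covariance. *J. Comput. Graph. Statist.* **25**, 91-104.

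Vempala, S. S. and Xiao, Y. (2011). Structure from local optima: Learning subspace juntas via higher order PCA. arXiv:1108.3329.

Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Process.* **80**, 897-902.

Zhang, J., Zhu, L. P. and Zhu, L. X. (2014). Surrogate dimension reduction in measurement error regressions. *Statist. Sinica* **24**, 1341-1363.

Zhu, L. P., Zhu, L. X. and Feng, Z. H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Amer. Statist. Assoc.* **105**, 1455-1466.

Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Amer. Statist. Assoc.* **101**, 1638-1651.
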